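\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\la}{\lambda}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cM}{{\cal M}}
\newcommand{\bH}{{\bf H}}
\newcommand{\spd}{{\sf v}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\centerline{\large\bf Mass Generation for a Two Dimensional Dirac Particle}
\centerline{\large\bf at Small Gaussian Disorder}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

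\noindent{\bf Abstract}
The massless Dirac operator in the plane is considered in a smooth Gaussian scalar potential of finite range and small strength $\la$. Its averaged Green's function is shown to continue analytically through the Dirac point and to decay exponentially there. The mass, defined through a uniform bound at complex energies and momenta, equals $\exp(-(\pi+o(1))/\la^2)$ as $\la\to0$. This exponent is the one predicted by the renormalization group, and is half of the mean field one. On all length scales from $1$ to $\exp(\tau/\la^2)$, with $\tau<\pi$, the averaged Green's function at zero energy converges weakly to the free massless propagator.

\section{Introduction}

The subject of this paper is the averaged Green's function of a two dimensional Dirac particle in a weak Gaussian potential, near zero energy and without any imaginary regulator. It is proved that the disorder generates a mass, and the exponential order of this mass is computed. The Hamiltonian is
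$$
H=D+\la V(x),\qquad D=-i(\sigma_1\partial_1+\sigma_2\partial_2),\qquad V=u*\xi ,
$$
on $L^2(\RR^2;\CC^2)$. Here $\xi$ is white noise, and $u\ge0$ is a smooth radial function supported in the unit disc, with $\int u=1$. This is the usual model for one valley of graphene in a smooth electrostatic potential.

For the weakly disordered Anderson model in two dimensions, exponential decay of the averaged Green's function was obtained in \cite{MPR} with a regulator $\la^{2+\eta}$. Bellissard, Magnen and Rivasseau \cite{BMR} proposed to remove the regulator by cutting the Fermi circle into $O(\la^{-2})$ sectors. The potential then becomes a large random matrix, and a saddle point produces the imaginary self-energy. Large matrices are also what makes the saddle point method work for band matrices \cite{DPS}. Self-consistent equations remain the leading approximation in the recent works \cite{BDH,YY} on weak disorder.

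This paper treats the same question when the Fermi circle shrinks to a point. The number of sectors is then of order one, and no large parameter is left. The saddle point equation still has a solution, with a mass $e^{-(2\pi+o(1))/\la^2}$, but the crossed graphs are as large as the others. The disorder is marginally relevant \cite{Fr,LFSG}, and the one loop renormalization group predicts the different scale $e^{-\pi/\la^2}$ \cite{AE,OGM}. Formally the averaged theory is an asymptotically free model of Gross--Neveu type with as many bosons as fermions. For the Gross--Neveu model itself, mass generation was proved in \cite{KMR} when the number of components is large.

There are two difficulties. First, the flow has to be followed through $O(\la^{-2})$ scales, almost up to its pole. The closest rigorous works known to us concern the four dimensional Anderson model in the perturbative regime \cite{GR,DS}. Second, decay has to be proved beyond the pole, where no expansion is available. Localization, recently announced for the planar lattice model with uniform disorder \cite{OAI}, is not expected for a single Dirac cone \cite{BTBB}. The decay must therefore come from cancellations in the average.

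The main new tool is a finite size criterion. If the low energy velocity at one length $s$ is at most $v$ with high probability, then the mass is at least $(\la/s)e^{-Cv^2/\la^2}$. Its proof starts from the complex translation of the potential \cite{CFS}, applied to locally constant modes like the variable $V_0$ of \cite{BMR}. This is combined with a positive commutator \cite{Mo} and a spectral deformation in the Hilbert space of particle and environment, in the spirit of \cite{JP,KS}. The criterion is then verified by a compactness method of the kind introduced in \cite{AL}. Large fields are controlled by Gaussian isoperimetry and by an inequality of B\"ar \cite{Ba}.

\section{The Dirac Model}

The averaged Green's function is the translation invariant operator
$$
\bar G(z)=\EE\,(H-z)^{-1},\qquad {\rm Im}\,z>0 .
$$
The {\em mass} $m(\la)$ is defined as the supremum of the numbers $\mu>0$ such that $\bar G$ continues analytically to the disc $|z|<\mu$ and satisfies
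\be\label{mass}
\|e^{a\cdot x}\,\bar G(z)\,e^{-a\cdot x}\|\le 1/\mu
\qquad\mbox{for } |z|<\mu,\ a\in\RR^2,\ |a|\le\mu .
\ee
If there is no such $\mu$, as happens for $\la=0$, the mass is zero. If $m>0$, $|z|<m$, and two sets $X,Y$ are separated by a strip of width $d$, then
$$
\|1_X\bar G(z)1_Y\|\le m^{-1}e^{-md}.
$$
This includes the boundary value $\bar G(0)=\bar G(0+i0)$. The free massless propagator is $G_0(x)=i\sigma\cdot x/(2\pi|x|^2)$. The main result is the following.

\begin{theorem}\label{main}
(a) The mass is positive for small $\la>0$, and
$$\lim_{\la\to0}\ \la^2\log m(\la)=-\pi .$$
(b) Let $0<\tau<\pi$ and $f,g\in C_c^\infty(\RR^2;\CC^2)$, and put $f_s=s^{-1}f(\cdot/s)$. As $\la\to0$, uniformly in $1\le s\le e^{\tau/\la^2}$,
$$
s^{-1}\langle f_s,\bar G(0)\,g_s\rangle\longrightarrow\langle f,G_0*g\rangle .
$$
\end{theorem}

\noindent Thus at zero energy the massless behavior gives way to exponential decay at the distance $e^{(\pi+o(1))/\la^2}$. The upper bound in (a) refers to the definition (\ref{mass}). No lower bound on the kernel as $|x|\to\infty$ at fixed $\la$ is claimed, and the prefactor of the mass is not determined.

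To state the criterion, fix a real even Schwartz function $\varphi$ with $\varphi(0)=1$ and Fourier transform supported in $[-1,1]$. Fix also a smooth $0\le g_0\le1$, supported in the unit disc and equal to $1$ on $[-\frac12,\frac12]^2$. For a real potential $W$ and $H=D+W$, set
$$
T=\varphi(sH)\,g_0(\cdot/s)\,\varphi(sH),\qquad \spd_s(W)=s\,\|[H,T]\| .
$$
The number $\spd_s$ is the {\em local speed} at scale $s$.

\begin{theorem}\label{crit}
There are constants $C,\la_0>0$ such that, for $0<\la\le\la_0$, $s\ge1$ and $v\ge\la$,
$$
\PP\big(\spd_s(\la V)>v\big)\le(\la/s)^4
\quad\Longrightarrow\quad
m(\la)\ge\frac{\la}{s}\,e^{-Cv^2/\la^2}.
$$
\end{theorem}

\noindent The proof of Theorem \ref{main} distinguishes two regimes.
\begin{enumerate}
\item At lengths $s=e^{\tau/\la^2}$ with $\tau<\pi$, the particle moves freely, with the reduced velocity $\sqrt{1-\tau/\pi}$ predicted in \cite{AE}. This is proved in Sections \ref{weak} and \ref{large}.
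\item All larger lengths are handled at once by Theorem \ref{crit}, whose loss $e^{-Cv^2/\la^2}$ disappears from the exponent as $\tau\uparrow\pi$. Theorem \ref{crit} is proved in Section \ref{modes}, independently of the first regime.
\end{enumerate}

\section{The Dirac Model: notations and a priori bounds}

Put $e_j=-i\sigma_j$, so that $D=e_1\partial_1+e_2\partial_2$. The real span of $1,e_1,e_2,e_3$ is the algebra $\HH$ of quaternions, with $q^*q=|q|^2$. Taking the first column identifies $\HH$ isometrically with $\CC^2$. For real $W$, the operator $H=D+W$ and its real functions act on $\HH$-valued functions and commute with right multiplication by constants. This expresses time reversal invariance. The values of $G_0$ are purely imaginary quaternions, and
\be\label{cont}
\sum_j\partial_j(\phi^*e_j\psi)=\phi^*H\psi-(H\phi)^*\psi .
\ee
For locally bounded $W$ the operator $H$ is essentially self-adjoint and $e^{itH}$ propagates at speed one \cite{Ch}. Hence $\varphi(sH)$ moves supports by at most $s$ and only sees the potential within that distance. The same holds for $\nu(sH)$, where $\nu(t)=(1-\varphi(t))/t$. In particular $\spd_s(W)$ depends only on $W$ in the disc $B_{2s}$. By Duhamel's formula,
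\be\label{lip}
|\spd_s(W)-\spd_s(W')|\le Cs\|W-W'\|_\infty .
\ee
Let $R_s=(1-isH)^{-1}$. Conjugation with an exponential weight gives
\be\label{CT}
\|1_XR_{\pm s}1_Y\|\le2e^{-{\rm dist}(X,Y)/2s}.
\ee
The $L^p$ norm for the normalized measure on $B$ is written $\|\cdot\|_{p,B}$, and $\Pi_s\psi(x)$ is the mean of $\psi$ over the disc $B(x,s)$.

Consider a square torus of side at least $100S$. A bounded real potential $W$ on it is called {\em $(A,S)$-regular} if, for all $\psi\in H^1$ and $0<s\le S$,
\begin{align}
\|\psi\|_{10}&\le As^{-4/5}\big(\|\psi\|_2+s\|H\psi\|_2\big),\label{R1}\\
\|\psi\|_2&\le A\big(\|\Pi_s\psi\|_2+s\|H\psi\|_2\big).\label{R2}
\end{align}

\begin{lemma}\label{reg}
Let $W$ be $(A,S)$-regular and $0<s\le S$. The following hold with constants depending only on $A$.
\begin{itemize}
\item[(i)] For some $p>10$ and every disc $B$ of radius $s$,
$\|\psi\|_{p,B}\le C(\|\psi\|_{2,2B}+s\|H\psi\|_{2,2B})$.
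\item[(ii)] $\|R_{\pm s}\|_{2\to b}\le Cs^{2/b-1}$ for $2\le b\le10$, and
$\|sR_{\pm s}\|_{4/3\to4}+\|sR_{\pm s}\|_{5/3\to10}\le C$.
\item[(iii)] $\|\psi\|_2\le C(\|\Pi_s\psi\|_2+s^{1/2}\|H\psi\|_{4/3})$.
\item[(iv)] There are $c_0,A'$ such that $W+h$ is $(A',S)$-regular for all bounded real $h$ with $\|h\|_2\le c_0$.
\item[(v)] If the discs $B,B'$ have radius $r\le s$ and centers at distance $d\ge10r$, then
$$
\|1_B\,sR_{\pm s}1_{B'}\|_{\rm tr}+r^2\|sR_{\pm s}(\cdot,\cdot)\|_{10,B\times B'}\le C\min(r,se^{-d/2s}).
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) A cutoff in (\ref{R1}) gives the inequality with $p=10$. For a disc $B'$ of radius $r$ with $2B'\subset2B$, one has $r\|H\psi\|_{2,2B'}\le\|H\psi\|_{L^2(2B)}$. So $F=|\psi|+\|H\psi\|_{L^2(2B)}$ satisfies $\|F\|_{10,B'}\le C\|F\|_{2,2B'}$ for all such discs. Gehring's lemma \cite[Ch.~V]{Gi} says that such a family of inequalities implies the same with some exponent $p>10$.

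(ii) Let $\Lambda=(H^2+s^{-2})^{1/2}$. Summing (i) over a covering by discs of radius $\|\psi\|_2/\|\Lambda\psi\|_2\le s$ gives
$\|\psi\|_p\le C\|\psi\|_2^{2/p}\|\Lambda\psi\|_2^{1-2/p}$. By reiteration for the real interpolation method with second index $2$ \cite{BL},
$$\|\psi\|_b\le C\|\Lambda^{1-2/b}\psi\|_2,\qquad 2\le b\le10 .$$
Now $sR_{\pm s}$ is $\Lambda^{-1}$ times a unitary function of $H$. This gives the first claim. For the second, write $\Lambda^{-1}=\Lambda^{-1/2}\Lambda^{-1/2}=\Lambda^{-4/5}\Lambda^{-1/5}$ and use duality.

(iii) Write $\psi=R_s\psi-isR_sH\psi$ and apply (\ref{R2}) to $R_s\psi$. This gives
\be\label{R3}
\|\psi\|_2\le C(\|\Pi_s\psi\|_2+\|sR_sH\psi\|_2),
\ee
and the dual of (ii) applies.

(iv) Let $f=(H+h)\psi$, so that $\psi=R_s(\psi-isf)+isR_sh\psi$. By (ii) the last term has $L^{10}$ norm at most $C\|h\|_2\|\psi\|_{10}$, which gives (\ref{R1}) for $H+h$. Then
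$$
\|sR_sH\psi\|_2\le s\|f\|_2+Cs^{1/2}\|h\|_2\|\psi\|_4\le Cs\|f\|_2+C\|h\|_2\|\psi\|_2,
$$
and (\ref{R3}) gives (\ref{R2}).

(v) By (ii) and (\ref{CT}), the operator norm of $1_{4B}sR_{\pm s}1_{4B'}$ obeys the stated bound. Its range consists of solutions of $(1\mp isH)\psi=0$ in $4B$.

Consider a space of functions supported in $4B$ on which $r\|H\psi\|_2\le n\|\psi\|_2$, with $n\ge1$. On it (\ref{R2}) gives $\|\psi\|_2\le2A\|\Pi_{r/2An}\psi\|_2$. The squared Hilbert--Schmidt norm of $\Pi_{r/2An}1_{4B}$ is $Cn^2$, so the space has dimension at most $Cn^2$. Using a cutoff, it follows that restriction of solutions to a concentric disc, smaller by a fixed ratio, has $k$-th singular value $O(k^{-1/2})$.

Restriction from $4B$ to $2B$ is a product of three such maps, so its trace norm is bounded. This proves the trace norm bound, and hence the $L^2$ bound for the kernel on $2B\times2B'$. Apply (i) in each variable, with Minkowski's inequality, to get the $L^{10}$ bound.
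\end{proof}

The threshold $4\pi$ in the next lemma is that of B\"ar \cite{Ba}.

\begin{lemma}\label{bar}
Let $h$ be real with $\|h\|^2_{L^2(\RR^2)}\le4\pi-\delta$, where $\delta>0$. For compactly supported $\chi\in W^{1,5/3}$,
$$\|\chi\|_{10}+\|\nabla\chi\|_{5/3}\le C_\delta\|(D+h)\chi\|_{5/3}.$$
\end{lemma}

\begin{proof}
Since $\|\nabla\chi\|_{5/3}\le C\|D\chi\|_{5/3}$, it suffices to bound $\|\chi\|_{10}$. Suppose $\|\chi_n\|_{10}=1$ and $\|(D+h_n)\chi_n\|_{5/3}\to0$. A bounded sequence in $\dot W^{1,5/3}$ which does not tend to zero in $L^{10}$ has a nonzero weak limit point $\chi$ after suitable translations and dilations \cite{So}. These operations preserve $\|h_n\|_2$. If $h$ is a weak limit of the transformed $h_n$, local compactness gives $\chi=-G_0*(h\chi)$.

The map $\chi\mapsto G_0*(h\chi)$ is compact on $L^{10}$, with norm at most $C\|h\|_2$. Its nonzero eigenvalues are therefore stable under small changes of $h$. So there is a complex valued $h'\in C_c^\infty$ with $\|h'\|_2^2<4\pi$, and a smooth $\chi'\ne0$ with $\chi'=-G_0*(h'\chi')=O(1/|x|)$.

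For smooth real $\Phi$ and compactly supported $\phi$, H\"ormander's inequality reads
$$\int|D\phi|^2e^\Phi\ge\int\Delta\Phi\,|\phi|^2e^\Phi .$$
It follows from $[Y^*,Y]=\Delta\Phi$ for $Y=2\bar\partial-\bar\partial\Phi$ and for its complex conjugate. Take $\Phi=\frac{1+\epsilon}{2\pi}\log|\cdot|*|h'|^2$, with $\epsilon>0$ so small that $e^\Phi=o(|x|^2)$. Cutting off $\chi'$ at a large radius then produces an error tending to zero. Hence $\epsilon\int|h'\chi'|^2e^\Phi\le0$, which forces $\chi'=0$, a contradiction.
\end{proof}

\section{Weak coupling analysis}\label{weak}

Fix $0<\tau_0<\pi$. In this section and the next, the model is put on the torus of side $L=e^{\tau_0/\la^2}$, with the white noise of that torus. This section assumes that
\be\label{hyp}
S\le\la L\quad\mbox{and}\quad\PP\big(\la V\mbox{ is $(A,S)$-regular}\big)\ge\tfrac12 .
\ee
Here $A$ is fixed and constants may depend on it. The symbol $o(1)$ refers to $\la\to0$, uniformly in $S$ and in $0<s\le S$.

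Borell's inequality \cite{Bo} states that, for the $L^2$ distance between noises,
\be\label{borell}
\PP(\cE)\ge\tfrac12\quad\Longrightarrow\quad\PP({\rm dist}(\xi,\cE)>t)\le e^{-t^2/2}.
\ee
Let $\sf d$ be the distance to the event in (\ref{hyp}), and let $\Theta=\min(1,(2-2\la{\sf d}/c_0)_+)$. This cutoff is translation invariant. Its Malliavin derivative satisfies $\|\cD\Theta\|_2\le C\la$, and $\PP(\Theta<1)\le e^{-c/\la^2}$. By Lemma \ref{reg}(iv), $\la V$ is $(A',S)$-regular whenever $\Theta>0$.

For a functional $F$ of $W=\la V$, write $\partial_yF=\delta F/\delta W(y)$, so that $\cD F=\la\,u*\partial F$. Let $\cF_r$ be generated by the noise outside $B_r$. The Clark--Ocone isometry
\be\label{CO}
{\rm Var}\,F=\int\EE\,\big|\EE[\cD_yF\,|\,\cF_{|y|}]\big|^2dy
\ee
is checked directly on each Wiener chaos. The part $|y|>r$ of the integral is the variance of $\EE[F|\cF_r]$.

\subsection*{Dressed constant spinors}

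Let $1$ denote the constant function, and define $\HH$-valued stationary fields by
$$
U_s=(1+s^2H^2)^{-1}1,\qquad U'_s=sHU_s ,\qquad\mbox{so that}\quad R_{\pm s}1=U_s\pm iU_s' .
$$
Their averaged $L^2$ norms on the torus are at most $1$, so inserting $\Theta$ changes their first and second moments by $o(1)$. If $\Theta>0$, then (\ref{CT}) and Lemma \ref{reg}(i) give $\|R_{\pm s}1\|_{10,B}\le C$ on all discs of radius $s$. By stationarity, $U_s(0)$ and $U_s'(0)$ are bounded in $L^{10}(\{\Theta>0\})$.

By the spectral theorem,
$$
Z_s:=\EE\,U_s(0)=\EE|U_s(0)|^2+\EE|U_s'(0)|^2
$$
is real and decreasing in $s$. Also $\EE\,U_s'(0)=0$, since it is real and $\sigma_3(D+W)\sigma_3=-(D-W)$. The model is invariant under $x_2\to-x_2$ combined with conjugation by $e_1$, and under $x_1\leftrightarrow x_2$ combined with conjugation by $e_1+e_2$. Therefore
$$
\EE\,U_s(0)^*e_jU_s(0)=Z_sv_s\,e_j,\qquad j=1,2,
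$$
for a real number $v_s$ with $|v_s|\le1$. Both $Z_s$ and $v_s$ are continuous in $s$ and tend to $1$ as $s\to0$.

To look {\em at scale $s$} means to replace $W$ by $sW(s\,\cdot)$ and $U$ by $U(s\,\cdot)$. This preserves $L^2$ norms of potentials. A sequence $(W_n,U_n)$ on tori of side tending to infinity is called {\em flat}, with parameters $Z>0$ and $v$, if:
\begin{itemize}
\item the $W_n$ are $(A',1)$-regular and $U_n$ is bounded in $L^{10}_{\rm loc}(\RR^2;\HH)$;
\item $H_nU_n\to0$ in $L^2_{\rm loc}$, where $H_n=D+W_n$;
\item $U_n\wto Z$, $|U_n|^2\wto Z$ and $U_n^*e_jU_n\wto Zve_j$ weakly.
\end{itemize}

\begin{lemma}\label{flat}
One has $Z_s\ge c$ and $\EE|U_s'(0)|^2=o(1)$. There are events $\cE_s$ of probability $1-o(1)$ with the following property. Along any sequence with $\la\to0$, $\xi\in\cE_s$ and $(Z_s,v_s)\to(Z,v)$, the pairs $(\la V,U_s)$ seen at scale $s$ are flat with parameters $Z,v$.
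\end{lemma}

\begin{proof}
Let $F$ be the integral of one of $U_s$, $U_s'$, $|U_s|^2$, $U_s^*e_jU_s$ against $s^{-2}\phi(\cdot/s)$, where $\phi$ is bounded with compact support. From $\delta R_s=isR_s\,\delta W\,R_s$, the derivative $|\partial_yF|$ is bounded by finitely many terms $|sR_{\mp s}f|(y)\,|R_{\pm s}1|(y)$. Here $f$ is supported in $B_{Cs}$ and $\|f\|_2\le C/s$.

If $\Theta>0$, then (\ref{CT}) and Lemma \ref{reg}(i) give $\|sR_{\mp s}f\|_{4,B}\le Cs^{-1}e^{-d/2s}$ on a disc of radius $s$ at distance $d$ from the origin. Hence $\|\partial F\|_2\le C_\phi$, and ${\rm Var}(\Theta F)\le C_\phi\la^2$.

Apply (\ref{R2}) at scale $\epsilon s$ to $U_s'$, using $sHU_s'=1-U_s$ and $\EE U_s'=0$. It gives $\EE|U_s'(0)|^2\le C\epsilon^2+o(1)$ for every fixed $\epsilon$. Applied to $U_s$ at scale $s$, it then gives $Z_s^{1/2}\le A'Z_s+o(1)$. By continuity in $s$ this forces $Z_s\ge c$. The events $\cE_s$ are obtained from the variance bound by a diagonal choice over a countable dense family of test functions.
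\end{proof}

\begin{lemma}\label{comp}
Let $(W_n,U_n)$ be flat and $O\subset\RR^2$ open. Suppose $\psi_n$ is bounded in $L^4_{\rm loc}(O)$ and $H_n\psi_n$ is bounded in $L^{4/3}_{\rm loc}(O)$. Then there is $\chi$ such that, along a subsequence and locally in $O$,
$$
\psi_n\wto Z\chi,\qquad\psi_n-U_n\chi\to0\mbox{ in }L^2,\qquad U_n^*H_n\psi_n\wto ZvD\chi .
$$
\end{lemma}

\begin{proof}
The first relation defines $\chi$. Take a smooth $\chi'$ and a cutoff $\phi$, and apply Lemma \ref{reg}(iii) at scale $\epsilon$ to $\phi(\psi_n-U_n\chi')$:
$$
\limsup_n\|\phi(\psi_n-U_n\chi')\|_2\le C\|\phi(\chi-\chi')\|_2+C_{\phi,\chi'}\,\epsilon^{1/2}.
$$
Let $\epsilon\to0$ and then $\chi'\to\chi$ in $L^4_{\rm loc}$. This gives the second relation. The third is the limit of (\ref{cont}) for the pair $U_n,\psi_n$.
\end{proof}

\begin{lemma}\label{green}
Let $G_s=H(H^2+s^{-2})^{-1}$ and $r\le\la s$. Then $|v_r|\ge c$. At scale $r$, for each fixed disc $B$,
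$$
\big\|1_B\big(G_s-(Z_rv_r)^{-1}U_rG_0U_r^*\big)1_B\big\|\to0
$$
in probability. The kernels converge in $L^2$ on compact sets away from the diagonal, also in probability.
\end{lemma}

\begin{proof}
Take a flat sequence with $\Theta=1$, and let $f_n$ be bounded in $L^2(B)$. By Lemma \ref{reg}(ii), $\psi_n=G_sf_n$ is bounded in $L^4$ of the whole torus, and $\|H_n\psi_n-f_n\|_4\le Cr/s$. Lemma \ref{comp} yields $\chi\in L^4(\RR^2)$ with $ZvD\chi=g$, where $g$ is the weak limit of $U_n^*f_n$.

The choice $f_n=1_BU_n$ excludes $v=0$, so $|v_r|\ge c$. In general $\chi=(Zv)^{-1}G_0*g$. Moreover $G_0*(U_n^*f_n)\to G_0*g$ in $L^4(B)$, by compactness from $L^{5/3}(B)$. This proves convergence in norm.

Away from the diagonal both operators have locally bounded trace norms, by Lemma \ref{reg}(v) and the smoothness of $G_0$. So the convergence holds there in Hilbert--Schmidt norm.
\end{proof}

\subsection*{The flow}

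\begin{prop}\label{flow}
Under (\ref{hyp}), with $\tau=\la^2\log_+s$,
$$
Z_s=\sqrt{1-\tau/\pi}+o(1),\qquad v_s=\sqrt{1-\tau/\pi}+o(1),
$$
and $|U_s(0)|^2-Z_s\to0$ in probability.
\end{prop}

\begin{proof}
Write $U=U_s$. Formula (\ref{CO}) will be applied to $\Theta F$, where $F$ is $U(0)$, $|U(0)|^2$ or $U(0)^*e_jU(0)$. The term $F\cD\Theta$ has norm $O(\la)$ and can be dropped. With $G_s'=s(1+s^2H^2)^{-1}$,
$$
\partial_yU(0)=-G_s(0,y)U(y)-G_s'(0,y)U_s'(y).
$$
Let $y$ be uniformly distributed in the annulus $r\le|y|\le2r$. Lemma \ref{reg}(v), stationarity and H\"older's inequality give
\be\label{shell}
\|\Theta\,\partial_yF\|_{L^{10/3}}\le Cr^{-1}e^{-r/4s},
\ee
where the norm is taken over $y$ and the noise. Each dyadic annulus thus contributes $O(\la^2)$ to (\ref{CO}). So does the whole region $|y|\ge s$. So does the region $|y|\le10$, because convolution with $u$ maps $L^1$ to $L^2$. Up to $o(1)$, only the $O(\la^{-2})$ annuli with $\la^{-1}\le r\le\la s$ matter. Each must be evaluated up to $o(\la^2)$.

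Fix such an annulus and put $\chi=Z_r^{-1}\Pi_rU(0)$. At scale $r$, Lemma \ref{comp} applies to $U$ on any fixed disc $B_K$, on the event $\|U\|_{4,B_K}\le M$. This event has probability at least $1-CM^{-4}-o(1)$. Since $rHU\to0$ and $v\ne0$, the limit is harmonic, so its oscillation on $B_4$ is $O(M/K)$. Letting $K$ and then $M$ grow gives
$$\|U-U_r\chi\|_{2,B_{4r}}\to0\quad\mbox{in probability}.$$
Combine this with Lemma \ref{green}, and use stationarity to put the first variable at the origin:
$$
\partial_yU(0)\simeq(Z_rv_r)^{-1}\,|U_r(y)|^2\;U_r(0)G_0(y)\chi .
$$
Here $\simeq$ means that $r\Theta$ times the difference tends to zero in probability. By (\ref{shell}) and the $L^{10}$ bounds, all such convergences below also hold in $L^2$. Since $u*G_0=G_0$ outside the unit disc, convolution with $u$ does not affect them.

For $F=|U(0)|^2$ the leading term is a multiple of ${\rm Re}(\chi^*G_0(y)\chi)$, which is zero. So the variance is $o(1)$, and the last assertion is proved, for every $s\le S$. In particular $|U_r(y)|^2-Z_r$ and $Z_r|\chi|^2-Z_s$ tend to zero in probability. It follows that
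\begin{align*}
\partial_yU(0)&\simeq v_r^{-1}U_r(0)G_0(y)\chi,\\
\partial_y\big(U^*e_jU\big)(0)&\simeq v_r^{-1}\chi^*\big[U_r(0)^*e_jU_r(0),G_0(y)\big]\chi .
\end{align*}

Two facts determine the conditional expectations. First, by (\ref{CO}) and (\ref{shell}) with $s=r$, the conditional expectations of $\Theta U_r(0)$ and $\Theta U_r(0)^*e_jU_r(0)$ given $\cF_{|y|}$ have variance $O(\la^2)$. Second, the $L^{4/3}\to L^4$ bound gives
$$
\|\partial\chi\|_{L^2(B_{3r})}\le C\sum_\pm\|R_{\pm s}1\|_{4,B_{3r}}\qquad\mbox{if }\Theta>0 .
$$
By (\ref{CO}), $\Theta\chi$ is therefore within $O(\la)$ in $L^2$ of its conditional expectation given $\cF_{2r}\subset\cF_{|y|}$.

So in the conditional expectation $\chi$ may be frozen, and the factors at the origin may be replaced by their means. The two derivatives become
$$(Z_r/v_r)\,G_0(y)\chi\qquad\mbox{and}\qquad Z_r\,\chi^*[e_j,G_0(y)]\chi .$$
Now $|G_0(y)|=1/2\pi|y|$ and $\sum_j|[e_j,G_0]|^2=4|G_0|^2$. Summing over the annuli, and over $j$ in the second case, (\ref{CO}) becomes
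\begin{align*}
Z_s-Z_s^2&=Z_s\,\frac{\la^2\log2}{2\pi}\sum_{\la^{-1}\le r=2^k\le\la s}\frac{Z_r}{v_r^2}+o(1),\\
2Z_s^2(1-v_s^2)&=Z_s^2\,\frac{2\tau}{\pi}+o(1).
\end{align*}
The second equation gives $v_s$, the sign being fixed by continuity. The first is then a discretization of
$$1-Z(\tau)=\int_0^\tau\frac{Z(t)\,dt}{2(\pi-t)},$$
whose solution is $\sqrt{1-\tau/\pi}$. Gronwall's lemma concludes the proof.
\end{proof}

\section{The large field regions}\label{large}

It remains to prove (\ref{hyp}). Among the $(L/r)^2$ cells of size $r=e^{\tau/\la^2}$, the worst differs from a flat one by a potential of squared $L^2$ norm at most about $4(\tau_0-\tau)$. Lemma \ref{bar} tolerates anything below $4\pi v_r^2\approx4(\pi-\tau)$. So the argument closes exactly when $\tau_0<\pi$.

\begin{prop}\label{ind}
For each $\tau_0<\pi$ there is $A$ such that (\ref{hyp}) holds with $S=\la L$ for all small $\la$.
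\end{prop}

\begin{proof}
With probability $1-o(1)$ one has $\|\la V\|_\infty\le\la^{-1}$. The usual Sobolev and Poincar\'e inequalities then give (\ref{R1}) and (\ref{R2}) for $s\le\la^2$, with an absolute constant. It suffices to prove the following. If (\ref{hyp}) holds for a fixed $A$ and some $S\ge\la^2$, then $\la V$ is $(A_0,2S)$-regular with probability $1-o(1)$, where $A_0$ depends only on $\tau_0$. One then takes $A=A_0$ and doubles $S$ repeatedly.

By Proposition \ref{flow}, the events $\cE_r$ can be chosen so that the flat sequences also satisfy $|U_n|^2\to Z$ in $L^1_{\rm loc}$. For each dyadic $r\in[\la^2/2,S]$, apply (\ref{borell}) to the translates of $\cE_r$ by the $O(L^2/r^2)$ points of an $r$-net, with
$$t^2=4\log(L/r)+2(\pi-\tau_0)\la^{-2}.$$
The exceptional probabilities add up to $O(\la^{-2}e^{-(\pi-\tau_0)/\la^2})$. Outside the exceptional events, for each such scale and center,
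\be\label{dec}
\la V=W'+h,\qquad\|h\|_2^2\le\la^2t^2\le4\pi v_r^2-(\pi-\tau_0),
\ee
where $W'$ comes from a noise in the translated event. Restrict to configurations with this property and with $\Theta=1$.

Fix $\kappa\in(0,1)$. Let $B$ be a disc of radius $\varrho\in[\la^2,2S/\kappa]$, and let $\|\psi\|_{2,4B}+\varrho\|H\psi\|_{2,4B}\le1$. The claim is that, for small $\la$,
\be\label{loc}
\|\psi\|_{10,B}\le C_0,\qquad\|\psi\|_{2,B}\le C_0\|\Pi_{\kappa\varrho}\psi\|_{2,B}+C_0\kappa^{4/5},
\ee
with $C_0$ depending only on $\tau_0$.

Take any sequence of such data with $\la_n\to0$. Choose a dyadic $r\le S$ with $1\le\varrho/r\le4/\kappa$, use (\ref{dec}) at a nearest center, and look at scale $r$. Along a subsequence the discs converge, $W_n'$ is flat, and $h_n\wto h$ with $\|h\|_2^2\le4\pi v^2-(\pi-\tau_0)$. By Proposition \ref{flow}, $Z=v\ge\sqrt{1-\tau_0/\pi}$.

By Lemma \ref{reg}(i) for $H$, the sequence $\psi_n$ is bounded in $L^p_{\rm loc}(4B)$ for some $p>10$. So $(D+W_n')\psi_n=H\psi_n-h_n\psi_n$ is bounded in $L^{5/3}_{\rm loc}$, and Lemma \ref{comp} applies. Let $\chi$ be its limit and $\chi_1=\sqrt Z\chi$. Then
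$$
|\psi_n|\to|\chi_1|\mbox{ in }L^{10}_{\rm loc},\qquad U_n^*\psi_n\to\sqrt Z\chi_1\mbox{ in }L^2_{\rm loc},\qquad\psi_n\wto\sqrt Z\chi_1 .
$$
Therefore $(vD+h)\chi_1$ is the weak limit of $Z^{-1/2}U_n^*H\psi_n$. Its $L^2(4B)$ norm is at most $\liminf\|H\psi_n\|_{L^2(4B)}$, since $|U_n|\to\sqrt Z$.

Rescale $B$ to unit radius. Lemma \ref{bar}, applied to $h/v$ after a cutoff, bounds $\chi_1$ in $W^{1,5/3}(2B)$ in terms of $\tau_0$ alone. This space embeds in $L^{10}$ and in $H^{4/5}$, which proves (\ref{loc}).

Summing the first inequality of (\ref{loc}) over a covering of bounded overlap gives (\ref{R1}) for $s\le2S$. Summing the second, with $\kappa$ small in terms of $C_0$, gives (\ref{R2}) for $s=\kappa\varrho\le2S$.
\end{proof}

\begin{prop}\label{speed}
There is a constant $C_1\ge1$ such that, for all $0<\tau<\pi$ and $M>0$, for $s=e^{\tau/\la^2}$ and for all sufficiently small $\la$,
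$$
\PP\Big(\spd_s(\la V)>C_1\sqrt{1-\tau/\pi}\Big)\le e^{-M^2/2\la^2}.
$$
\end{prop}

\begin{proof}
By locality one may work on the torus, with $\tau<\tau_0<\pi$. By (\ref{borell}) and Propositions \ref{flow} and \ref{ind}, it suffices to show that $\limsup\spd_1(W_n+h_n)\le Cv$ whenever $W_n$ is flat with $v>0$ and $\|h_n\|_2$ is bounded. Here $C$ must depend only on $\varphi$ and $g_0$.

Let $H=D+W_n+h_n$. Since $[H,T]=\varphi(H)(Dg_0)\varphi(H)$ is anti-Hermitian, the quantity to bound is
$$
\Big|\int\sum_j\partial_jg_0\;\psi_n^*e_j\psi_n\Big|,\qquad\psi_n=\varphi(H)f_n,\quad\|f_n\|_2=1 .
$$
Here $\|\psi_n\|_2\le\|\varphi\|_\infty$ and $\|H\psi_n\|_2\le C$. Pass to a subsequence along which $h_n^2dx$ converges to a measure and the currents $\psi_n^*e_j\psi_n\,dx$ converge to measures $\mu_j$. Let $X$ be the finite set of atoms of the first measure with mass at least $c_0^2/2$.

Every point outside $X$ lies in a disc $B$ such that $W_n+1_Bh_n$ is eventually regular, by Lemma \ref{reg}(iv) with the constant $c_0$ belonging to $A'$. By (i), $\psi_n$ is bounded in $L^{10}_{\rm loc}(\RR^2\setminus X)$. Lemma \ref{comp} then gives $\mu_j=Zv\,\chi^*e_j\chi\,dx$ outside $X$, with $Z\|\chi\|_2^2\le\|\varphi\|_\infty^2$.

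The $\mu_j$ have no atoms. Indeed $\sum_j\partial_j\mu_j$ is a finite measure, by (\ref{cont}). Testing it against $(x-x_0)_j\,g_0((x-x_0)/\epsilon)$ and letting $\epsilon\to0$ gives $\mu_j(\{x_0\})=0$. So the limit is at most $v\|\nabla g_0\|_\infty\|\varphi\|_\infty^2$.
\end{proof}

\section{The locally constant modes}\label{modes}

This section proves Theorem \ref{crit}, in the whole plane. Constants depend only on $u,\varphi,g_0$.

Write $\xi=\frac19\sum\xi^c$ as a sum of $81$ independent white noises, indexed by $c\in(\ZZ/9\ZZ)^2$. For $j\in\ZZ^2$ let $\square_j$ be the square of side $9s$ centered at $sj$, and set
$$
\zeta_j=\frac1{9s}\,\xi^{\,j\bmod9}(1_{\square_j}),\qquad w_j=u*1_{\square_j},\qquad\beta=\frac{\la}{81s}.
$$
The $\zeta_j$ are independent standard Gaussians, and $H_j=H-\beta\zeta_jw_j$ is independent of $\zeta_j$. Also $w_j\ge0$, $\sum_jw_j=81$, and $w_j=1$ on $B(sj,3s)$.

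Let $g_j=g_0(\cdot/s-j)$ and $T_j=\varphi(sH_j)g_j\varphi(sH_j)$. Let $b_j$ be the indicator of the event $s\|[H_j,T_j]\|>C'v$. It depends only on the noises in $\square_j$, and not on $\zeta_j$. Since $\PP(|\zeta_j|\le1)>\frac12$ and $v\ge\la$, the hypothesis and (\ref{lip}) give, for a suitable constant $C'$,
\be\label{bad}
\EE\,b_j\le2(\la/s)^4 .
\ee

Regard the random operator as one self-adjoint operator $\bH$ on $L^2(\RR^2;\CC^2)\otimes L^2(\PP)$. Then
$$\langle f,\bar G(z)g\rangle=\langle f\otimes1,(\bH-z)^{-1}g\otimes1\rangle .$$
Let $P_j$ be integration over $\zeta_j$, let $Q_j=1-P_j$, and put
$$
\cM=\sum_jw_j\big((v/\la)^2Q_j+b_jP_j\big).
$$
The first lemma says that a state of low energy must depend on the modes $\zeta_j$ around the particle, unless it sits where the speed is large.

\begin{lemma}\label{obs}
$\|\Psi\|^2\le C_2\big(\langle\Psi,\cM\Psi\rangle+\beta^{-2}\|\bH\Psi\|^2\big)$ for all $\Psi$ in the domain of $\bH$.
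\end{lemma}

\begin{proof}
Fix $j$, and let $|\cdot|$ be the norm restricted to $x\in B(sj,3s)$. Put
$$
\psi_0=(1-b_j)P_j\Psi,\qquad\psi_1=(1-b_j)P_j\zeta_j\Psi,\qquad\epsilon=\beta^{-1}|\bH\Psi|+|Q_j\Psi| .
$$
On this disc $H_j\Psi=\bH\Psi-\beta\zeta_j\Psi$. Project this equation on $1$ and on $\zeta_j$, and write $\zeta_j^2=1+(\zeta_j^2-1)$. The result is
$$
|\psi_1|\le|Q_j\Psi|,\qquad|H_j\psi_0|\le\beta\epsilon,\qquad|H_j\psi_1+\beta\psi_0|\le2\beta\epsilon .
$$
The operator $T_j$ acts within $B(sj,2s)$, and
$$
\beta\langle T_j\psi_0,\psi_0\rangle=\langle T_j\psi_0,H_j\psi_1+\beta\psi_0\rangle-\langle[H_j,T_j]\psi_0+T_jH_j\psi_0,\psi_1\rangle .
$$
Since $\|[H_j,T_j]\|\le C\beta v/\la$ when $b_j=0$, this gives
$$
\langle T_j\psi_0,\psi_0\rangle\le C|\Psi|\big(\epsilon+(v/\la)|Q_j\Psi|\big)+C\epsilon^2 .
$$
The identity $1-\varphi(sH_j)=\nu(sH_j)sH_j$ and locality give
$$\|g_j^{1/2}\psi_0\|^2\le2\langle T_j\psi_0,\psi_0\rangle+C\epsilon^2 .$$
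Finally $\Psi=\psi_0+b_jP_j\Psi+Q_j\Psi$, and $g_j\le w_j$. Sum over $j$, using $\sum_jg_j\ge1$ and the bounded overlap of the discs. The factor $|\Psi|$ is absorbed by the Schwarz inequality.
\end{proof}

The next goal is to add to $\bH$ an absorbing term proportional to $\cM$, without changing $\bar G$. Consider first one standard Gaussian $\zeta$. Let $|n\rangle$ be the normalized Hermite polynomials, $P=|0\rangle\langle0|$, $Q=1-P$, and
$$J_n=\sqrt n\,\big(|n\rangle\langle n-1|-|n-1\rangle\langle n|\big).$$

\begin{lemma}\label{one}
One has $[\zeta,J_1]\ge P-2Q$. For $N\ge1$ there are a number $0<k\le e^N$ and a real antisymmetric operator $K$ such that $K|0\rangle=0$, $\|K\|+\|[\zeta,K]\|\le Ce^N$, and
\be\label{pos}
k\big(2-[\zeta,J_1]\big)+[\zeta,K]\ \ge\ NQ-P .
\ee
\end{lemma}

\begin{proof}
The Hermite recursion gives
\begin{align*}
\langle\psi,[\zeta,J_n]\psi\rangle={}&2n\big(|\psi_{n-1}|^2-|\psi_n|^2\big)+2\sqrt{n(n+1)}\,{\rm Re}\,\bar\psi_{n-1}\psi_{n+1}\\
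&-2\sqrt{n(n-1)}\,{\rm Re}\,\bar\psi_{n-2}\psi_n .
\end{align*}
The first claim follows, and $\sum_{n\ge1}[\zeta,J_n]=2$ on polynomials. Set
$$
p_n=\frac{N^n}{n!},\qquad k_1=0,\qquad k_{n+1}-k_n=\frac{p_n}{n+1},\qquad k=\lim_nk_n,
$$
and $K=\sum_{n\ge2}(k_n-k)J_n$. The norm bounds follow from $n(k-k_n)\le e^N$.

The left side of (\ref{pos}) equals $\sum_nk_n[\zeta,J_n]$. Put $y_n=\sqrt{p_n}\,\psi_n$, and note that $p_{n-1}p_{n+1}=p_n^2\,n/(n+1)$. The quadratic form of this operator is then
$$
2\sum_{n\ge2}k_n|\psi_n|^2+2\sum_{n\ge1}\big(|y_n|^2-{\rm Re}\,\bar y_{n-1}y_{n+1}\big)\ \ge\ 2k_2\sum_{n\ge2}|\psi_n|^2+|y_1|^2-|y_0|^2 .
$$
Since $2k_2=p_1=N$ and $p_0=1$, this is (\ref{pos}).
\end{proof}

Enlarging $C_2$ if necessary, choose
$$
\gamma=90\,C_2,\qquad N=3\gamma(v/\la)^2,\qquad\theta=e^{-3N},\qquad\mu=\theta\beta .
$$

\begin{lemma}\label{def}
For $\la\le\la_0$ there is a bounded operator $\Sigma$, commuting with functions of $x$, such that
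\be\label{sig}
\|\Sigma\|\le C\beta e^{-2N},\qquad-{\rm Im}\,\Sigma\ge\mu(\gamma\cM-83),
\ee
and, for large ${\rm Im}\,z$,
\be\label{same}
\langle f,\bar G(z)g\rangle=\langle f\otimes1,(\bH+\Sigma-z)^{-1}g\otimes1\rangle .
\ee
\end{lemma}

\begin{proof}
Two transformations are made, at first for $j$ in a finite set $I$.

{\em Complex translation.} Let $t=2k\theta$ and $\omega(\zeta)=e^{it\zeta/2+t^2/4}$. For $F$ bounded and analytic in the relevant strip,
$$\EE F(\zeta)=\EE\,\omega^2F(\zeta-it)=\omega^{\sf T}F(\zeta-it)\,\omega ,$$
where ${\sf T}$ is the transpose for the bilinear pairing. In particular $\omega^{\sf T}\omega=1$. The operator
$$
O={\rm Id}-\frac{(\omega+1)(\omega+1)^{\sf T}}{1+\omega^{\sf T}1}+2\cdot1\,\omega^{\sf T}
$$
is a product of two complex reflections. It satisfies $O^{\sf T}O={\rm Id}$ and $O\omega=1$. So $\zeta$ may be replaced by $O(\zeta-it)O^{-1}$, keeping the vector $1$ on both sides.

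Now $O={\rm Id}-\frac{it}2J_1$ up to a remainder which, together with its commutator with $\zeta$, has norm at most $Ct^2$. Hence $\zeta$ is replaced by
$$\zeta-i\theta k\big(2-[\zeta,J_1]\big)$$
up to an operator of norm at most $C\theta^2e^{2N}$. This is done for each $\zeta_j$ with $j\in I$.

{\em Bounded conjugation.} Let $K^{(j)}$ and $J^{(j)}$ be $K$ and $J_1$ acting on the variable $\zeta_j$. Let $E_j$ be integration over all the noises in $\square_j$, and let $\eta_j=b_j\zeta_j$. Put
$$
X_j=K^{(j)}+\gamma\big(b_jJ^{(j)}-\eta_jE_j+E_j\eta_j\big).
$$
This operator is real and antisymmetric, has norm at most $Ce^N$, and acts only on the noises in $\square_j$. Since $J^{(j)}1=\zeta_j$ and $\EE\eta_j=0$, it annihilates $1$. So conjugation by $\exp(i\theta\sum_{j\in I}X_j)$ does not change the matrix element in (\ref{same}).

The commutator $[\la V(x),X_j]$ vanishes for all but boundedly many $j$, and equals
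$$
\beta w_j(x)\big([\zeta_j,K^{(j)}]+\gamma b_j[\zeta_j,J^{(j)}]\big)
$$
plus the contribution of the terms with $E_j$. In those terms only the part $V_j(x)$ of $V(x)$ coming from $\square_j$ matters. By (\ref{bad}), their norm is at most
$$
2\gamma\la\big(\|V_j(x)\eta_j\|_2+\|V_j(x)\|_2\|\eta_j\|_2\big)\le C\gamma\la\,(\EE b_j)^{1/4}\le C\gamma\la\beta .
$$
Operators attached to disjoint squares commute. So the $n$-fold commutator of $\sum X_j$ with the translated potential at $x$ has at most $C^nn!$ nonzero terms. Its norm is at most $\beta\,n!\,(Ce^N)^n$ for $n\ge1$.

The commutator series thus converges uniformly in $I$ and $x$. As $I\uparrow\ZZ^2$, the total change of $\bH$ converges strongly to a bounded operator $\Sigma$, and (\ref{same}) passes to the limit by the Neumann series. Up to an error of norm $C\mu(\gamma\la+e^{-N})$,
$$
\Sigma=-i\mu\sum_jw_j\Big(k\big(2-[\zeta_j,J^{(j)}]\big)+[\zeta_j,K^{(j)}]+\gamma b_j[\zeta_j,J^{(j)}]\Big).
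$$
By Lemma \ref{one} the bracket is at least $\gamma((v/\la)^2Q_j+b_jP_j)-1$. The error is at most $2\mu$ if $C_2$ is large and $\la_0$ is small. Since $\sum w_j=81$, this proves (\ref{sig}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{crit}.}
Lemmas \ref{obs} and \ref{def} give
\be\label{mourre}
-{\rm Im}\langle\Psi,\Sigma\Psi\rangle\ge\mu\big(7\|\Psi\|^2-\gamma\beta^{-2}\|\bH\Psi\|^2\big).
\ee
Let $a\in\CC^2$ with $|a|\le\mu$, so that $\|e\cdot a\|\le2\mu$. Let $|{\rm Re}\,z|\le\mu$ and ${\rm Im}\,z\ge-\mu$. The claim is that
$$F=(\bH+\Sigma-e\cdot a-z)\Psi\qquad\mbox{satisfies}\qquad\|F\|\ge\mu\|\Psi\| .$$
This is clear if ${\rm Im}\,z\ge\|\Sigma\|+3\mu$. Otherwise, if it failed, one would have $\|\bH\Psi\|\le C\beta e^{-2N}\|\Psi\|$. Then (\ref{mourre}) would give $-{\rm Im}\langle\Psi,F\rangle\ge(6-2-1)\mu\|\Psi\|^2$, a contradiction.

This set of $z$ is connected and meets the resolvent set. So it lies in the resolvent set, and the resolvent there has norm at most $1/\mu$. For compactly supported $f,g$, imaginary $a$ and large ${\rm Im}\,z$, conjugation of (\ref{same}) by the unitary $e^{a\cdot x}$ gives
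$$
\langle f,e^{a\cdot x}\bar G(z)e^{-a\cdot x}g\rangle=\langle f\otimes1,(\bH+\Sigma-e\cdot a-z)^{-1}g\otimes1\rangle .
$$
Analytic continuation in $a$ and then in $z$ proves (\ref{mass}), with
$$\mu=\frac{\la}{81s}\,e^{-9\gamma v^2/\la^2}.$$
Since $v\ge\la$, the factor $81$ can be absorbed in the exponential. \hfill$\Box$

\section{Proof of Theorem \ref{main}}

\noindent{\bf Lower bound on the mass.}
Let $0<\tau<\pi$, $s=e^{\tau/\la^2}$ and $v=C_1\sqrt{1-\tau/\pi}$. For small $\la$, Proposition \ref{speed} with $M^2=10\pi$ gives the hypothesis of Theorem \ref{crit}. Hence
$$
\liminf_{\la\to0}\la^2\log m(\la)\ge-\tau-CC_1^2(1-\tau/\pi).
$$
The constants do not depend on $\tau$, so the right side tends to $-\pi$ as $\tau\uparrow\pi$. In particular $\bar G(0)$ exists.

\medskip
\noindent{\bf Part (b).}
Write $f,g$ for $f_s,g_s$, and let $t=\la^{-2}s$. The translation $\xi\to\xi-it^{-1}1_{B_{4t}}$ gives, for $0<\eta\le\la/t$,
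$$
\langle f,\bar G(i\eta)g\rangle=\EE\,\omega\,\langle f,\tilde Gg\rangle,\qquad\tilde G=(H-i\eta-i\la t^{-1}w)^{-1}.
$$
Here $\EE\omega=1$, $|\omega|=e^{8\pi}$, and $w=u*1_{B_{4t}}$ equals $1$ on $B_{3t}$. Taking imaginary parts shows that $\|w^{1/2}\tilde Gw^{1/2}\|\le t/\la$.

Let $Y=t\,\nu(tH)$, so that $HY=1-\varphi(tH)$. Put
$$
r_g=\varphi(tH)g+i(\eta+\la/t)Yg,\qquad r_f=\varphi(tH)f-i(\eta+\la/t)Yf .
$$
These functions, as well as $Yf$ and $Yg$, are supported in $B_{2t}$. Hence $\tilde Gg=Yg+\tilde Gr_g$ and $\tilde G^*f=Yf+\tilde G^*r_f$, and
\be\label{err}
|\langle f,\tilde Gg\rangle-\langle f,Yg\rangle|\le\|Yf\|\,\|r_g\|+(t/\la)\|r_f\|\,\|r_g\| .
\ee
The right side and $\langle f,Yg\rangle$ depend only on the potential in $B_{2t}$. They can therefore be estimated on the torus of Section \ref{weak}, with $\tau<\tau_0<\pi$. They are always $O(s\la^{-3})$, so the event $\Theta<1$ is negligible.

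The functions $\varphi(x)$ and $\nu(x)$ are bounded by $C/|1-ix|$. When $\Theta=1$, the dual of Lemma \ref{reg}(ii) gives
$$
\|R_tf\|+\|R_tg\|\le Ct^{-4/5}\big(\|f\|_{10/9}+\|g\|_{10/9}\big)\le C\la^{8/5}.
$$
So the right side of (\ref{err}) is $O(s\la^{1/5})$. Likewise $|\nu(x)-x/(1+x^2)|\le C/(1+x^2)$, so $\langle f,(Y-G_t)g\rangle=o(s)$.

By Lemma \ref{reg}(ii), $s^{-1}\langle f,G_tg\rangle$ is bounded when $\Theta=1$. By Lemmas \ref{flat} and \ref{green}, it equals $Z_s^2/(Z_sv_s)$ times the free matrix element, up to an error tending to zero in probability. By Proposition \ref{flow} this factor tends to $1$. Since $\omega$ is bounded with mean $1$, letting $\eta\to0$ proves (b).

\medskip
\noindent{\bf Upper bound on the mass.}
Choose $f,g$ in (b) with $\langle f,G_0*g\rangle\ne0$. Then, for every $\tau<\pi$ and small $\la$,
$$1/m(\la)\ge\|\bar G(0)\|\ge c\,e^{\tau/\la^2}.$$
Hence $\limsup\la^2\log m(\la)\le-\pi$. \hfill$\Box$

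\end{document}
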